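# Standpoint Linear Temporal Logic with Standing Commitments Spans the Exponential Hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

A basic use of *standpoint linear temporal logic* (SLTL) is to record what each standpoint is committed to, and then to ask which developments remain conceivable. In this paper, we determine the complexity of that task. The input consists of sharpening statements, *standing commitments* $\Box_s\psi$, and a *scenario*, which is a negation-free temporal combination of formulae $\Diamond_s\chi$. Here $\psi$ and $\chi$ are LTL formulae. Let $d$ bound the nesting depth of temporal operators other than "next" above the diamonds. We prove that satisfiability is PSPACE-complete for $d=0$, coNEXPTIME-complete for $d=1$, and complete for the level $\Delta_d^{\mathrm{EXP}}$ of the weak exponential hierarchy for every $d\ge2$. Each of these lower bounds holds for a fixed scenario and a single commitment. Without a bound on $d$, the problem is AEXP(poly)-complete. We also give fixed scenarios that are complete for each $\Sigma_k^{\mathrm{EXP}}$ and $\Pi_k^{\mathrm{EXP}}$, $k\ge1$. Admitting boxes, nested diamonds, or variables outside diamonds into scenarios leads to EXPSPACE-completeness, again for a fixed formula.

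## 1 Introduction

Specifications are often written by several parties who disagree. *Standpoint logic* (Gómez Álvarez and Rudolph 2021) keeps their views apart by means of modalities $\Box_s$ and $\Diamond_s$, which say what is unequivocal and what is conceivable for a standpoint $s$. Part of its appeal is that these modalities often leave the complexity of the underlying logic unchanged.

Gigante, Gómez Álvarez, and Lyon (2023) added standpoints to linear temporal logic (LTL). They gave a tableau calculus for the resulting logic SLTL and stated that its satisfiability problem is PSPACE-complete, like that of LTL. Demri and Wałęga (2024) showed that the problem is in fact EXPSPACE-complete. They recovered the PSPACE bound for the fragment LTL[PSL], in which no temporal operator occurs below a standpoint modality. Model checking against explicit transition systems is also PSPACE-complete under the original semantics (Aghamov et al. 2025).

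These results do not settle the kind of reasoning with which SLTL was first illustrated. In the medical-device example of Gigante et al., countries commit once and for all to LTL properties, and one standpoint sharpens another. One then asks whether a certain situation is conceivable. This can be decided in polynomial space. How far does that bound extend when the question concerns what is conceivable *over time*?

In this paper, we answer this question. We call such a temporal question a *scenario*: it is built from formulae $\Diamond_s\chi$, with $\chi$ in LTL, by conjunction, disjunction and temporal operators. For the consistency of a scenario with sharpening statements and top-level commitments to LTL formulae, we obtain:

1. A classification by the temporal depth $d$ of the scenario, not counting "next". The problem is complete for PSPACE if $d=0$, for coNEXPTIME if $d=1$, for $\Delta_d^{\mathrm{EXP}}$ if $d\ge2$, and for AEXP(poly) if $d$ is unbounded (Theorem 12).
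2. Fixed scenarios that are complete for each class $\Sigma_k^{\mathrm{EXP}}$ and $\Pi_k^{\mathrm{EXP}}$, $k\ge1$ (Theorem 13).
3. A proof that lifting any one of the three restrictions on scenarios gives EXPSPACE-completeness, already for a fixed formula (Theorem 15).

Our hard scenarios belong to LTL[PSL], and a single commitment is no harder than an LTL formula. The whole exponential hierarchy therefore arises from conjoining two kinds of formulae that can each be handled in polynomial space.

Our lower bounds start from the coding of truth assignments by residues, due to Stockmeyer and Meyer (1973). Chatterjee and Doyen (2016) use it to show that the counterpart of $\mathsf G\Diamond p$ is coNP-complete on explicit Kripke structures, and our lower bound for $d=1$ is a succinct version of that argument. The closest precedent for higher levels is due to Engelhardt, Gammie, and van der Meyden (2007). As we recall their result, which is not used below, every level of the polynomial hierarchy reduces to model checking some fixed temporal-epistemic formula under clock semantics. The idea of evaluating a fixed property on a word described by a circuit comes from leaf languages (Hertrampf et al. 1993). To obtain exact levels for satisfiability, we construct a residue coding that *preserves lexicographic order* and can be decoded by one negation-free until. We then show that this extra operator cannot be saved: scenarios of depth one can be evaluated in exponential time after a few oracle queries.

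Section 2 defines the problem, and Section 3 develops the algorithms. Section 4 contains the encoding, from which Section 5 derives the theorems. Section 6 concludes.

## 2 Commitments and Scenarios

We recall SLTL, single out the formulae that we study, and show that they can be evaluated in one canonical structure.

### 2.1 Language

SLTL formulae are in negation normal form. They are built from literals $p,\neg p$ using $\land,\lor$, the temporal operators $\mathsf X,\mathsf F,\mathsf G,\mathsf U,\mathsf R$, and the modalities $\Box_s,\Diamond_s$. The standpoint symbols $s$ include the universal standpoint $*$. There are also *sharpening statements* $s\preceq s'$. An LTL formula is a formula without standpoint modalities. The negation of a compound formula stands for its negation normal form.

**Definition 1 (Base, Scenario).** A *commitment* is a formula $\Box_s\psi$ with $\psi$ in LTL. A *base* is a finite set of commitments and sharpening statements. *Scenarios* are generated by
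$$\theta::=\Diamond_s\chi\mid\theta\land\theta\mid\theta\lor\theta\mid\mathsf X\theta\mid\mathsf F\theta\mid\mathsf G\theta\mid\theta\,\mathsf U\,\theta\mid\theta\,\mathsf R\,\theta,$$
where $\chi$ is in LTL. The *depth* of a scenario or an LTL formula is the nesting depth of $\mathsf F,\mathsf G,\mathsf U,\mathsf R$ outside all diamonds. A scenario of depth $0$ is *local*.

**Example.** Suppose that Germany requires a device to be audited at exactly the even moments, and that its standpoint sharpens that of Italy:
$$\Box_{\mathsf{DE}}\big(\mathtt{Audit}\land\mathsf G(\mathtt{Audit}\leftrightarrow\mathsf X\neg\mathtt{Audit})\big),\qquad\mathsf{DE}\preceq\mathsf{IT}.$$
The depth-one scenario $\mathsf G\Diamond_{\mathsf{IT}}\mathtt{Audit}$ says that Italy can never rule out an audit. It is consistent with this base, whereas $\mathsf G\Diamond_{\mathsf{DE}}\mathtt{Audit}$ is not.

### 2.2 Semantics

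A *trace* is an infinite sequence of *states*, which are sets of propositional variables. A *structure* $\mathfrak M=\langle\Pi,\lambda\rangle$ consists of a set $\Pi$ of traces and a non-empty set $\lambda(s)\subseteq\Pi$ for every $s$, with $\lambda(*)=\Pi$. The relation $\mathfrak M,\sigma,t\models\varphi$ treats the LTL connectives as usual along the trace $\sigma$, with $\mathsf F,\mathsf G,\mathsf U,\mathsf R$ including the present moment. Moreover:

- $\Diamond_s\varphi$ holds at $(\sigma,t)$ iff $\varphi$ holds at $(\sigma',t)$ for some $\sigma'\in\lambda(s)$;
- $\Box_s\varphi$ holds at $(\sigma,t)$ iff $\varphi$ holds at $(\sigma',t)$ for all $\sigma'\in\lambda(s)$;
- $s\preceq s'$ holds iff $\lambda(s)\subseteq\lambda(s')$.

A set of formulae is *satisfiable* if all its members hold at $(\sigma,0)$ for some structure and some $\sigma\in\Pi$. The truth of bases and scenarios does not depend on $\sigma$, so we omit $\sigma$ for them.

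**Definition 2 (Consistency Problems).** $\mathrm{Cons}$ asks, given a base $K$ and a scenario $\theta$, whether $K\cup\{\theta\}$ is satisfiable. $\mathrm{Cons}_d$ is its restriction to scenarios of depth at most $d$. For a fixed SLTL formula $\varphi$, the problem $\mathrm{Cons}(\varphi)$ asks, given a base $K$, whether $K\cup\{\varphi\}$ is satisfiable.

The complement of $\mathrm{Cons}$ is an entailment problem: it asks whether a base entails a given negation-free temporal combination of commitments.

For a base $K$, let $\sqsubseteq$ be the least preorder that contains the sharpening statements of $K$ and all pairs $(s,*)$. Let $\psi_s$ be the conjunction of all $\psi$ such that $\Box_{s'}\psi\in K$ for some $s'\sqsupseteq s$. If every $\psi_s$ is satisfiable, the *canonical structure* $\mathfrak M_K$ is given by $\lambda_K(s)=\{\sigma\mid\sigma,0\models\psi_s\}$ and $\Pi_K=\lambda_K(*)$.

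**Lemma 3 (Canonical structure).** *A base $K$ is satisfiable iff every $\psi_s$ is, and in that case $\mathfrak M_K$ satisfies $K$. If $\mathfrak M$ satisfies $K$ and $\varphi$ is a formula without boxes, then $\mathfrak M,\sigma,t\models\varphi$ implies $\mathfrak M_K,\sigma,t\models\varphi$.*

*Proof.* If $s\sqsubseteq s'$, then every conjunct of $\psi_{s'}$ is a conjunct of $\psi_s$, so $\lambda_K(s)\subseteq\lambda_K(s')$. Hence $\mathfrak M_K$ is a structure satisfying $K$ whenever all the sets $\lambda_K(s)$ are non-empty.

Conversely, in a model $\langle\Pi,\lambda\rangle$ of $K$, the relation $s\sqsubseteq s'$ implies $\lambda(s)\subseteq\lambda(s')$. Thus $\emptyset\ne\lambda(s)\subseteq\lambda_K(s)$. The last claim follows by induction on $\varphi$, using this inclusion for diamonds. ∎

So $K\cup\{\theta\}$ is satisfiable iff $K$ is satisfiable and $\mathfrak M_K,0\models\theta$. The first condition can be tested in polynomial space, since LTL satisfiability is PSPACE-complete (Sistla and Clarke 1985).

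We use the classes of the weak exponential hierarchy. For $k\ge1$, let
$$\Sigma_k^{\mathrm{EXP}}=\mathrm{NEXPTIME}^{\Sigma_{k-1}^{\mathrm P}},\qquad\Pi_k^{\mathrm{EXP}}=\mathrm{co}\Sigma_k^{\mathrm{EXP}},\qquad\Delta_k^{\mathrm{EXP}}=\mathrm{EXPTIME}^{\Sigma_{k-1}^{\mathrm P}},$$
where oracle queries may be exponentially long. These are the languages that fall into $\Sigma_k^{\mathrm P}$, $\Pi_k^{\mathrm P}$ and $\Delta_k^{\mathrm P}$, respectively, after exponential padding. AEXP(poly) is alternating exponential time with polynomially many alternations. It contains the hierarchy and is contained in EXPSPACE. Hardness always refers to polynomial-time many-one reductions.

## 3 Evaluating Scenarios via Unary Automata

Fix a satisfiable base $K$ and a scenario $\theta$ of total length $n$. Throughout this section, truth refers to $\mathfrak M_K$ and moments are written in binary. A *subscenario* is a subformula of $\theta$ that does not lie properly inside a diamond.

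We use the following consequence of Chrobak normal form (Chrobak 1986; To 2009). There is a constant $c$ such that, for every non-deterministic unary automaton with fewer than $N$ states, the set of accepted lengths coincides from $cN^2$ on with a union of residue classes whose moduli are at most $N$.

**Lemma 4 (Periodicity).** *In exponential time one can compute a number $N$ with $n\le N\le2^{O(n^2)}$ and, for each local subscenario, a unary automaton with fewer than $N$ states that accepts exactly the moments at which it holds. Put $T=cN^2$, $P=N!$ and $H=T+P$. Then:*

1. *Given the automata, the truth of a local subscenario at $t$ is decidable in time polynomial in $N$ and the length of $t$.*
2. *A local subscenario that holds at some moment $\ge t$ holds somewhere in $[t,t+T+N]$.*
3. *Every subscenario has the same truth value at $t$ and $t+P$ when $t\ge T$. Hence a Boolean combination of subscenarios that holds at some moment $\ge t$ holds somewhere in $[t,t+H]$.*

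*Proof.* For $\Diamond_s\chi$, take a Büchi automaton with $2^{O(n)}$ states for $\psi_s\land\mathsf G(r\to\chi)$, where $r$ is fresh (Vardi and Wolper 1994). The diamond holds at $t$ iff this automaton accepts a word that contains $r$ at position $t$. Declare a state final if some word whose first letter contains $r$ is accepted from it, and erase the transition labels. This gives the required unary automaton.

For $\land$ and $\lor$, take products and disjoint unions. For $\mathsf X$, replace the initial states by their successors. There are at most $n$ diamonds, so the size bound follows.

Claim 1 follows by repeated squaring of the Boolean transition matrix. Claim 2 follows from the normal form. The normal form also shows that the sequence of truth values of the diamonds has the same suffix at $t$ as at $t+P$ when $t\ge T$. That suffix determines the truth of all subscenarios, which proves Claim 3. ∎

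Call a local subscenario *persistent* if it holds at all moments $\ge T$. By Lemma 4, non-persistence has a certificate that can be checked in time polynomial in $N$, namely a moment in $[T,T+P)$ at which the subscenario fails.

**Lemma 5 (Evaluation).** *Suppose that we are given $\theta$, the automata, $N$ in unary, the list of persistent local subscenarios, and a moment $t$.*

1. *The truth at $t$ of a subscenario of depth at most $1$ is decidable in polynomial time. The algorithm consults the list only for $\mathsf G$ and $\mathsf R$, and enlarging the list never changes its answer from true to false.*
2. *For each fixed $e\ge1$, the truth at $t$ of a subscenario of depth at most $e$ is decidable by a $\Delta_e^{\mathrm P}$ algorithm.*

*Proof.* The connectives $\land,\lor,\mathsf X$ require only polynomially many evaluations of their arguments and preserve monotonicity. We consider the other operators.

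(1) Let $\alpha,\beta$ be local. To decide $\alpha\,\mathsf U\,\beta$ or $\mathsf F\beta$, it suffices to scan $[t,t+T+N]$, by Lemma 4(2). By Lemma 4(3), $\mathsf G\beta$ holds at $t$ iff $\beta$ is persistent and holds throughout the possibly empty interval $[t,T)$. For $\alpha\,\mathsf R\,\beta$, scan $[t,t+T+N]$ for the first moment satisfying $\alpha$. If there is one, check $\beta$ up to and including that moment. Otherwise $\alpha$ never holds from $t$ on, and we evaluate $\mathsf G\beta$.

(2) We use induction on $e$, with (1) as the base case. Let $\alpha,\beta$ have depth at most $e$. The formula $\alpha\,\mathsf U\,\beta$ holds at $t$ iff there is a moment $j\ge t$ satisfying $\beta\lor\neg\alpha$, and the least such $j$ satisfies $\beta$. By Lemma 4(3), this $j$ lies in $[t,t+H]$ if it exists.

Whether a given interval contains a moment satisfying $\beta\lor\neg\alpha$ is a $\Sigma_e^{\mathrm P}$ question: guess the moment and run the algorithm for depth $e$. Since $H$ has polynomially many bits in $N$, binary search finds the least $j$ with polynomially many such questions. This is a $\Delta_{e+1}^{\mathrm P}$ algorithm. The operator $\mathsf F$ is a special case, and $\mathsf R,\mathsf G$ are dual. ∎

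## 4 Timetables and Dilations

We now prepare the lower bounds. The aim is to make the diamonds in a canonical structure spell out the value table of an exponentially large circuit, in the correct order.

### 4.1 Ordering Assignments in Time

**Definition 6 (Timetable).** A *timetable* $\mathcal T$ is a non-empty finite set of triples $(a,q,r)$, where $a$ is a propositional variable and $0\le r<q$. It defines the trace $w_{\mathcal T}$ in which $a$ holds at $t$ iff $t\equiv r\pmod q$ for some $(a,q,r)\in\mathcal T$.

The next lemma is the core of the construction. Bit strings are ordered lexicographically.

**Lemma 7 (Order-preserving coding).** *Let $(C_o)_{o\in O}$ be a non-empty list of CNFs over the same $m\ge1$ variables, with at most three literals per clause. In logarithmic space one can compute a timetable $\mathcal T$ over the variables $z,e,a_o,b_o$ ($o\in O$), with polynomially bounded moduli, that has the following property. There are a number $J$ and a strictly increasing map $\tau:\{0,1\}^m\to[0,J)$ such that, for all $o$ and $t$, these conditions are equivalent:*

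1. *$t\equiv\tau(v)\pmod J$ for some assignment $v$ satisfying $C_o$;*
2. *$w_{\mathcal T},t\not\models a_o$;*
3. *$w_{\mathcal T},t\models z\land(b_o\,\mathsf U\,e)$.*

*Proof.* Split the first $m(m+1)/2$ odd primes, in increasing order, into consecutive groups $S_1,\dots,S_m$ with $|S_i|=i$. These primes are bounded by a polynomial in $m$. Put
$$P_i=\prod_{p\in S_i}p,\qquad M=\prod_{i=1}^mP_i,\qquad W_i=M/P_i,\qquad\mathrm{num}(v)=\sum_{i=1}^mv_iW_i.$$
We have $P_1=3$ and $P_{i+1}\ge3P_i$. Consequently $\sum_{j>i}W_j<W_i$ and $\sum_iW_i<M$. So $\mathrm{num}$ is strictly increasing and takes values in $[0,M)$. A prime $p\in S_i$ divides every $W_j$ except $W_i$, and hence
$$\mathrm{num}(v)\equiv v_iW_i\pmod p,\qquad W_i\not\equiv0\pmod p.\tag{1}$$

Discard tautological clauses. For each $o$, call the following sets of numbers $h$ *forbidden*:

- **F1.** For each $i$, each $p\in S_i$ and each residue $r\notin\{0,W_i\bmod p\}$, the set given by $h\equiv r\pmod p$.
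- **F2.** For each $i$ and each ordered pair of distinct $p,p'\in S_i$, the set given by $h\equiv0\pmod p$ and $h\equiv W_i\pmod{p'}$.
- **F3.** For each clause of $C_o$, the set given by $h\equiv f_iW_i\pmod{\min S_i}$ for all indices $i$ of variables in the clause. Here $f_i\in\{0,1\}$ is the value that falsifies the corresponding literal.

By the Chinese remainder theorem, each forbidden set is one residue class modulo a product of at most three of our primes.

A number $h$ avoids the classes F1 and F2 iff, for every $i$, it is congruent to $0$ modulo all primes of $S_i$ or to $W_i$ modulo all of them. By (1), this means that $h\equiv\mathrm{num}(v)\pmod M$ for some $v$. Again by (1), such an $h$ avoids the classes F3 iff $v$ satisfies $C_o$.

The lists of forbidden classes are non-empty, because of F1. Repeating entries if necessary, write the list for $o$ as $Z_{o,0},\dots,Z_{o,B-2}$, with the same $B\ge2$ for all $o$. For $t=Bh+j$ with $0\le j<B$, let

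- $z$ hold at $t$ iff $j=0$;
- $e$ hold at $t$ iff $j=B-1$;
- $a_o$ hold at $t$ iff $j\ne0$ or $h\in Z_{o,0}\cup\dots\cup Z_{o,B-2}$;
- $b_o$ hold at $t$ iff $j<B-1$ and $h\notin Z_{o,j}$.

Conditions 2 and 3 now both say that $j=0$ and that $h$ avoids all forbidden classes for $o$. This is Condition 1 for $\tau(v)=B\cdot\mathrm{num}(v)$ and $J=BM$.

It remains to compute the timetable. The moments with a given offset $j$ and with $h\equiv r\pmod q$ form the class $Br+j$ modulo $Bq$. The complement of a class modulo $q$ is a union of $q-1$ classes. Thus each variable is described by polynomially many classes with polynomially bounded moduli. The numbers $M$ and $W_i$ are never written down. We need only the residues $W_i\bmod p$, which we obtain by enumerating the primes outside $S_i$ and multiplying modulo $p$. All of this takes logarithmic space. ∎

A short LTL formula can describe an exponentially large timetable, because each of its models needs to follow only one entry.

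**Lemma 8 (Succinct timetables).** *Let $x\mapsto\mathcal T_x$ be computable by a transducer with polynomial workspace. Suppose that the moduli of $\mathcal T_x$ have polynomially many bits, and that its variables lie in a set $V_x$ computable in polynomial time. Then one can compute in polynomial time a satisfiable LTL formula $\psi_x$ such that, for all $a\in V_x$ and all $t$,*
$$w_{\mathcal T_x},t\models a\quad\text{iff}\quad\text{some model of }\psi_x\text{ satisfies }a\text{ at }t.$$

*Proof.* Some deterministic polynomial-space machine decides, given $x$ and a triple, whether the triple belongs to $\mathcal T_x$. Use fresh variables to represent a triple $(a,q,r)$, a binary counter, and a configuration of this machine. Let $\psi_x$ state that:

1. the triple never changes;
2. the machine starts on $x$ and the triple, makes one step per moment, and eventually stays in an accepting configuration;
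3. the counter starts at $0$ and is incremented modulo $q$ at each step;
4. a variable of $V_x$ holds iff it is the variable named by the triple and the counter equals $r$.

Each condition is expressed by an LTL formula of polynomial length. For the second, this is the simulation of Sistla and Clarke (1985). Restricted to $V_x$, the models of $\psi_x$ are exactly the traces obtained by choosing $(a,q,r)\in\mathcal T_x$, making $a$ true at the moments congruent to $r$ modulo $q$, and making nothing else true. ∎

### 4.2 Expressing Quantifiers

Let $D$ be a Boolean circuit whose outputs are named by a non-empty set $O$ of propositional variables. We identify its value $D(y)$ on an input $y$ with a subset of $O$.

**Definition 9 (Dilation, Translation).** A *dilation* of $D$ is a trace $u^\omega$, where $u$ results from the lexicographically ordered list $D(0\cdots0),\dots,D(1\cdots1)$ by inserting finitely many empty states anywhere. We write $t_y$ for the position of the entry $D(y)$ in the first copy of $u$. For $o\in O$, put
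$$\mathrm{yes}_o=\Diamond_*z\land(\Diamond_*b_o\,\mathsf U\,\Diamond_*e),\qquad\mathrm{no}_o=\Diamond_*a_o.$$
For an LTL formula $\eta$, the *translation* $\eta^+$ replaces the literals $o$ and $\neg o$ by $\mathrm{yes}_o$ and $\mathrm{no}_o$, for all $o\in O$.

If $\eta$ uses only variables of $O$, then $\eta^+$ is a scenario, and its depth exceeds that of $\eta$ by at most one.

Call a family of circuits $D_x$ with gates of fan-in at most two *uniform* if $D_x$ is computable from $x$ with polynomial workspace and its set of outputs is computable in polynomial time. We use the standard simulation of Turing machines by circuits. It provides such a family for every function of $(x,y)$ that has polynomially many output bits and is computable in time exponential in $|x|$, when the length of $y$ is computable in binary from $x$ in polynomial time.

**Lemma 10 (Transfer).** *Let $(D_x)$ be uniform. One can compute in polynomial time a satisfiable base $K_x=\{\Box_*\psi_x\}$ for which there is a dilation $\rho_x$ of $D_x$ such that, for all outputs $o$ and moments $t$,*
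$$\mathfrak M_{K_x},t\models\mathrm{yes}_o\iff\rho_x,t\models o\iff\mathfrak M_{K_x},t\not\models\mathrm{no}_o.$$
*Consequently, for every LTL formula $\eta$ over the outputs, $K_x\cup\{\eta^+\}$ is satisfiable iff $\rho_x,0\models\eta$.*

*Proof.* Introduce a Boolean variable for every input and every gate of $D_x$, listing the inputs first. Let $C_o$ consist of the usual clauses defining the gates, together with the unit clause for the output $o$. Every input $y$ extends to exactly one assignment $v(y)$ that satisfies the gate clauses. The map $y\mapsto v(y)$ is strictly increasing, and $v(y)$ satisfies $C_o$ iff $o\in D_x(y)$.

Apply Lemma 7, and let $o$ hold in $\rho_x$ at the moments described by Condition 1. Since $\tau$ is strictly increasing and takes values below $J$, the trace $\rho_x$ is a dilation with $t_y=\tau(v(y))$.

The circuit has at most exponential size. Hence the timetable is computable with workspace polynomial in $|x|$, and its moduli have polynomially many bits. Let $\psi_x$ be given by Lemma 8. For every timetable variable $a$, the formula $\Diamond_*a$ holds in $\mathfrak M_{K_x}$ at exactly the moments prescribed by the timetable. The displayed equivalences are then those of Lemma 7. The last claim follows by induction on $\eta$ and Lemma 3. ∎

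Now let $E(x,y_1,\dots,y_k)$ be a predicate decidable in time exponential in $|x|$, where the $y_i$ are non-empty bit strings of prescribed, at most exponential, lengths. The *block circuits* of $E$ form the uniform family with input $y_1\cdots y_k$ and the following outputs:

- $\mathtt{first}_i$, for $1\le i\le k$, is true iff $y_{i+1}\cdots y_k$ contains no $1$;
- $\mathtt{last}_i$, for $0\le i<k$, is true iff $y_{i+1}\cdots y_k$ contains no $0$;
- $\mathtt{val}$ is true iff $E$ holds;
- $\mathtt{out}$ is true iff $y_1$ ends with $1$.

For a quantifier prefix $Q_1\cdots Q_k$, define $\eta_k=\mathtt{val}$ and
$$\eta_{i-1}=\begin{cases}\neg\mathtt{last}_{i-1}\;\mathsf U\;(\mathtt{first}_i\land\eta_i)&\text{if }Q_i=\exists,\\ \mathtt{last}_{i-1}\;\mathsf R\;(\neg\mathtt{first}_i\lor\eta_i)&\text{if }Q_i=\forall.\end{cases}$$
The formula $\eta_i$ has depth $k-i$ and $O(k)$ symbols, and it depends only on the prefix.

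**Lemma 11 (Quantifiers).** *In a dilation of a block circuit, let $t$ be the position of the entry for $y_1\cdots y_i0\cdots0$ if $i\ge1$, and let $t=0$ if $i=0$. Then $\eta_i$ holds at $t$ iff $Q_{i+1}y_{i+1}\cdots Q_ky_k\,E(x,y_1,\dots,y_k)$.*

*Proof.* We use downward induction on $i$. The case $i=k$ is immediate.

Let $t$ be the moment associated with $y_1,\dots,y_{i-1}$. The first moment $t'\ge t$ satisfying $\mathtt{last}_{i-1}$ is the position of the entry for $y_1\cdots y_{i-1}1\cdots1$. Within $[t,t']$, the variable $\mathtt{first}_i$ holds exactly at the entries for $y_1\cdots y_{i-1}y_i0\cdots0$, one for each value of $y_i$. The formula $\eta_{i-1}$ says that $\eta_i$ holds at some of these positions if $Q_i=\exists$, and at all of them if $Q_i=\forall$. ∎

## 5 Computational Complexity

We can now combine the algorithms of Section 3 with the encoding of Section 4.

**Theorem 12 (Classification by depth).** *The consistency problems are complete for the following classes.*

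| Problem | Complete for |
|---|---|
| $\mathrm{Cons}_0$ | PSPACE |
| $\mathrm{Cons}_1$ | coNEXPTIME |
| $\mathrm{Cons}_d$, $d\ge2$ | $\Delta_d^{\mathrm{EXP}}$ |
| $\mathrm{Cons}$ | AEXP(poly) |

*All lower bounds hold for bases of the form $\{\Box_*\psi\}$ and scenarios whose diamonds have the form $\Diamond_*p$, with $p$ a variable. For each $d$, the lower bound for $\mathrm{Cons}_d$ holds for one fixed scenario.*

*Proof.* For the upper bounds, we first test whether $K$ is satisfiable. By Lemma 3, it then remains to evaluate $\theta$ at moment $0$ of $\mathfrak M_K$.

**Depth 0.** The value of $\theta$ is determined by the values of its diamonds at moments $j\le n$. The formula $\Diamond_s\chi$ holds at $j$ iff $\psi_s\land\mathsf X^j\chi$ is satisfiable, so polynomial space suffices. For hardness, $\{\Box_*\psi,\Diamond_*p\}$ is satisfiable iff $\psi$ is, provided that $p$ does not occur in $\psi$.

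**Depth 1.** To verify that $\theta$ fails, guess a set of local subscenarios together with certificates of their non-persistence. Run the algorithm of Lemma 5(1) with all other local subscenarios listed as persistent, and accept if it answers false. The list used contains the true list, so by monotonicity acceptance implies that $\theta$ fails. If $\theta$ fails, guessing all non-persistent subscenarios leads to acceptance. Thus $\mathrm{Cons}_1$ is in coNEXPTIME.

For hardness, write membership in a coNEXPTIME language as $\forall y\,E(x,y)$, with $y$ of exponential length and $E$ decidable in exponential time. Take circuits with one output $o$, which is true iff $E$ fails. A dilation satisfies $\mathsf G\neg o$ iff $\forall y\,E(x,y)$. Lemma 10 therefore gives hardness for the fixed scenario $(\mathsf G\neg o)^+=\mathsf G\Diamond_*a_o$.

**Depth $d\ge2$.** Compute the automata in exponential time, and determine the persistent subscenarios with an NP oracle. Then run the $\Delta_d^{\mathrm P}$ algorithm of Lemma 5(2) on these exponentially long data. This is a $\Delta_d^{\mathrm{EXP}}$ procedure.

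For hardness, we use lexicographic optimisation in the manner of Krentel (1992). Put $k=d-1$. Let $L$ be decided by a deterministic exponential-time machine with an oracle $\{u\mid\exists c\,V(u,c)\}$. Here $V\in\Pi_{k-1}^{\mathrm P}$, with $\Pi_0^{\mathrm P}=\mathrm P$, and the certificate $c$ has length polynomial in $|u|$. We may assume that, whatever answers it receives, the machine halts within its time bound and asks exactly $2^{p(|x|)}$ queries, for some polynomial $p$.

Let $y_1$ consist of three parts, in this order: one answer bit per query, with $0$ meaning *yes*; one certificate per query, padded to a common length; and a final bit. Call $y_1$ *good* if, in the run with these answers, every *yes* has a valid certificate, and the final bit is $1$ exactly when the run accepts. After exponential padding of $x$, goodness is a $\Pi_{k-1}^{\mathrm P}$ property. It can therefore be written as
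$$\forall y_2\exists y_3\cdots Q_ky_k\;E(x,y_1,\dots,y_k),$$
with $E$ decidable in exponential time. There are no quantifiers if $k=1$.

Some good string contains the true answers. Consider any good string with different answers, and its first wrong answer. This answer concerns a query of the true run. It cannot be *yes*, since a *yes* is certified. So the string has a $1$ where the true answers have a $0$. It follows that the least good string contains the true answers, and that it ends with $1$ iff $x\in L$.

Take the block circuits of $E$, the formula $\eta_1$ for the prefix above (it does not depend on $Q_1$), and
$$\delta=(\neg\mathtt{first}_1\lor\neg\eta_1)\;\mathsf U\;(\mathtt{first}_1\land\eta_1\land\mathtt{out}).$$
This formula says that $\mathtt{out}$ holds at the first moment satisfying $\mathtt{first}_1\land\eta_1$. By Lemma 11, that moment is the position of the entry for $y_10\cdots0$, where $y_1$ is the least good string. By Lemma 10, $K_x\cup\{\delta^+\}$ is satisfiable iff $x\in L$. The formula $\delta$ depends only on $d$ and has depth $k$, so $\delta^+$ has depth at most $d$.

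**Unbounded depth.** An alternating machine evaluates $\theta$ from the top down, using Lemma 4(1) for the diamonds. It branches existentially at $\lor$ and universally at $\land$, and increments the current moment at $\mathsf X$. For $\alpha\,\mathsf U\,\beta$ at $t$, it guesses $j\in[t,t+H]$. It then checks universally that $\beta$ holds at $j$ and that $\alpha$ holds at every moment in $[t,j)$. The operator $\mathsf F$ is a special case, and $\mathsf R,\mathsf G$ are dual. This is correct by Lemma 4(3). The moments never exceed $nH$, so they have exponentially many bits, and there are $O(n)$ alternations.

Conversely, let $L$ be in AEXP(poly). Collecting the choices made in each phase of the alternating machine into one block, we can write $x\in L$ as $\exists y_1\forall y_2\cdots Q_ky_k\,E(x,y_1,\dots,y_k)$. Here $k$ is polynomial in $|x|$, the blocks have exponential length, and $E$ is decidable in exponential time. The block circuits have polynomially many outputs, and $\eta_0^+$ is computable in polynomial time. By Lemmas 10 and 11, $K_x\cup\{\eta_0^+\}$ is satisfiable iff $x\in L$. ∎

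In particular, the PSPACE bound does not extend even to the single scenario $\mathsf G\Diamond_*p$, unless PSPACE = NEXPTIME. The remaining levels of the hierarchy are also attained exactly.

**Theorem 13 (Fixed scenarios).** *For every $k\ge1$, there are scenarios $\theta$ and $\theta'$ such that $\mathrm{Cons}(\theta)$ is $\Sigma_k^{\mathrm{EXP}}$-complete and $\mathrm{Cons}(\theta')$ is $\Pi_k^{\mathrm{EXP}}$-complete.*

*Proof.* For the upper bounds, let $K$ be any satisfiable base. We measure complexity in the size of the data from Lemma 4, with $N$ in unary. By Lemma 5(1), the formulae $\mathrm{yes}_o$ and $\mathrm{no}_o$ can be evaluated in polynomial time without the list of persistent subscenarios.

For $k=1$, take $\theta'=\mathsf G\,\mathrm{no}_o$, which was treated in Theorem 12, and $\theta=\mathsf F\,\mathrm{yes}_o$. The latter is verified by guessing a moment in $[0,H]$. It is NEXPTIME-hard by Lemma 10, since $\mathsf Fo$ holds in a dilation iff some input makes $o$ true.

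For $k\ge2$, take $\eta_0^+$ for the two alternating prefixes of length $k$. Every language in $\Sigma_k^{\mathrm{EXP}}$ or $\Pi_k^{\mathrm{EXP}}$ is defined by the corresponding prefix followed by an exponential-time predicate. Hardness therefore follows from Lemmas 10 and 11.

For membership, the binary search of Lemma 5(2) evaluates $\eta_{k-1}^+$ in $\Delta_2^{\mathrm P}$. We claim that, for $2\le r\le k$ and $i=k-r+1$, the truth of $\eta_{i-1}^+$ is a $\Sigma_r^{\mathrm P}$ predicate if $Q_i=\exists$, and a $\Pi_r^{\mathrm P}$ predicate if $Q_i=\forall$.

If $Q_i=\exists$, then $\eta_{i-1}^+$ holds at $t$ iff
$$\exists j\in[t,t+H]\;\Big(\mathrm{yes}_{\mathtt{first}_i}(j)\land\eta_i^+(j)\land\forall j'\in[t,j)\;\mathrm{no}_{\mathtt{last}_{i-1}}(j')\Big).$$
The last conjunct is in coNP. The predicate $\eta_i^+$ is in $\Delta_2^{\mathrm P}$ if $r=2$, and in $\Pi_{r-1}^{\mathrm P}$ by induction if $r>2$. In both cases, the whole condition is in $\Sigma_r^{\mathrm P}$. If $Q_i=\forall$, the same argument applies to the negation. The case $r=k$ gives the theorem. ∎

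The encoding also limits tableau methods, without any complexity-theoretic assumption.

**Corollary 14 (Late fulfilment).** *There are bases $K_n$ of length polynomial in $n$ such that $K_n\cup\{\mathsf F\,\mathrm{yes}_o\}$ is satisfiable, but no model of $K_n$ satisfies $\mathrm{yes}_o$ before the moment $2^{2^n}-1$.*

*Proof.* Apply Lemma 10 to the circuits whose output $o$ is the conjunction of $2^n$ inputs. In a dilation, $o$ first holds at $t_{1\cdots1}\ge2^{2^n}-1$. By Lemma 3, no model satisfies $\mathrm{yes}_o$ earlier than the canonical one. ∎

A tableau branch that spends one node on each moment until this eventuality is fulfilled must therefore have length doubly exponential in $n$.

Finally, scenarios obey three restrictions: every variable lies below a standpoint modality, standpoint modalities are not nested, and there are no boxes. Our upper bounds depend on each of them, unless AEXP(poly) = EXPSPACE.

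**Theorem 15 (Lifting a restriction).** *For each of the three restrictions, there is a fixed formula $\nu$ that obeys the other two and for which $\mathrm{Cons}(\nu)$ is EXPSPACE-complete.*

*Proof.* SLTL satisfiability is in EXPSPACE (Demri and Wałęga 2024).

For hardness, we use the theorem of Cai and Furst (1991). It states that, for every $L$ in PSPACE, there are a polynomial $p$ and a polynomial-time function $f(x,y)$, whose values are maps from $\{1,\dots,5\}$ to itself, with the following property: $x\in L$ iff applying the maps $f(x,y)$, for $y\in\{0,1\}^{p(|x|)}$ in lexicographic order, sends $1$ to $1$. By padding, the same holds for $L$ in EXPSPACE, with $y$ of exponential length and $f$ computable in exponential time.

Take uniform circuits with these outputs: $\mathtt{real}$ is always true, $\mathtt{last}$ is true iff $y=1\cdots1$, and $\mathtt{move}_{ij}$ is true iff $f(x,y)$ maps $i$ to $j$. Let $K_x$, $\psi_x$ and $\rho_x$ be as in Lemma 10. Using variables $g_1,\dots,g_5$ that do not occur in $\psi_x$, put
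$$\mathit{step}=\bigvee_i(\neg\mathtt{real}\land g_i\land\mathsf Xg_i)\lor\bigvee_{i,j}(\mathtt{move}_{ij}\land g_i\land\mathsf Xg_j),$$
$$\zeta=g_1\land\mathsf G\bigwedge_{i<j}(\neg g_i\lor\neg g_j)\land\big((\neg\mathtt{last}\land\mathit{step})\;\mathsf U\;(\mathtt{last}\land\mathit{step}\land\mathsf Xg_1)\big).$$
On $\rho_x$, this formula forces the $g_i$ to track the image of $1$ until the last map has been applied, and it requires the result to be $1$. Hence $x\in L$ iff some sequence of values for the $g_i$ extends $\rho_x$ to a model of $\zeta$.

*Variables outside modalities.* Let $\nu_1=\zeta^+$, in which the $g_i$ are left unchanged. Every sequence of values for the $g_i$ occurs on some trace of $\mathfrak M_{K_x}$. By Lemmas 3 and 10, $K_x\cup\{\nu_1\}$ is satisfiable iff $x\in L$.

*Nested modalities.* Let $\nu_2=\Diamond_*\nu_1$. Then $K_x\cup\{\nu_2\}$ is satisfiable iff $K_x\cup\{\nu_1\}$ is.

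*Boxes.* Obtain $\nu_3$ from $\nu_1$ by replacing $g_i$ and $\neg g_i$ with $\Box_*g_i$ and $\Box_*\neg g_i$. Each boxed literal implies the literal itself, so $\nu_3$ implies $\nu_1$. Conversely, suppose that $x\in L$. Keep only those traces of $\mathfrak M_{K_x}$ that carry one chosen successful sequence of values for the $g_i$. Since $\psi_x$ does not mention the $g_i$, the diamonds of $\nu_3$ keep their truth values. The resulting structure satisfies $K_x\cup\{\nu_3\}$. ∎

## 6 Concluding Remarks

We have measured how far the polynomial-space bound proposed for SLTL reaches when commitments are fixed once and for all. It holds for local scenarios, and it fails for $\mathsf G\Diamond_*p$ unless PSPACE = NEXPTIME. From depth two onwards, each further level of temporal nesting corresponds to one further level of the exponential hierarchy. Unless that hierarchy collapses, the problems $\mathrm{Cons}(\theta)$ for fixed scenarios have infinitely many different complexities.

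Our classification determines the worst case at each depth, but not the complexity of every individual scenario. We leave open whether each problem $\mathrm{Cons}(\theta)$ is either in PSPACE or hard for one of NEXPTIME and coNEXPTIME, and whether a decidable criterion separates these cases.
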